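\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{plain}

\newcommand{\Abar}{\bar{A}}

\title{A Short Proof of the Log-Timescale Perturbation Bound\\ for Selective State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Mamba model keeps updating one state for as long as its input lasts, so a bound on the
sensitivity of that state should not grow with the length. Humphries and Midgley proved such a
bound for two runs of a selective-scan cell whose timescales agree up to a factor $e^{\rho}$. Their
proof combines a bound on the state, a two-case lemma on the decay factors and a recursion for the
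error. In this paper, we prove their theorem in full with none of these. Each state is an average
of past inputs under a probability density. The two densities lie above one explicit function, and
the theorem follows from a single line that estimates the mass of this function. Comparing the same
densities through their geometric mean gives the best constant from a common start, with
$\tanh(\rho/2)$ in place of $e^{\rho} - 1$. This answers two questions that Humphries and Midgley
left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A selective state space model such as Mamba \citep{gu2023mamba} computes its step size, the
timescale, from its input. A change of input therefore alters both what the model stores and how
fast it forgets. On a long stream one needs to know that these effects do not build up. We study
this question for a cell, one scalar recurrence of the model, which at each step moves its state
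towards a value called the equilibrium.

Humphries and Midgley \citep[Theorem~3]{humphries2026log} compare a nominal and a perturbed run of
a cell. They assume that the timescales agree up to a factor $e^{\rho}$, that the equilibria agree
up to $\eta$, and that the perturbed equilibria and initial state lie in $[-M, M]$. From a common
start, they bound the distance between the states by $\eta + 2M(e^{\rho} - 1)$. Their full
statement also allows different starts and is stronger over short horizons. Their proof follows the
error forward, and at each step it needs a bound on the perturbed state and a bound on the change
of the decay factor.

We look backward from the last step instead. Each state is then an average of the past equilibria
and the initial state (Proposition~\ref{prop:average}), under a density of the form
\[
  (\text{rate}) \times \exp(-\text{accumulated rate}).
\]
Putting the smaller of the two runs' rates in the first factor and the larger in the second gives a
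function below both densities. The mass that this function lacks can be read off at once, and it
gives the full theorem with exactly its constant (Theorem~\ref{thm:cell}). The proof relies on no
outside result beyond the fundamental theorem of calculus.

If we use the geometric and the arithmetic mean of the rates in place of the smaller and the
larger, we obtain the bound $\eta + 2M\tanh(\rho/2)$ from a common start
(Theorem~\ref{thm:sharp}). Humphries and Midgley construct runs that approach this value and leave
open whether it can be exceeded. They also ask for the largest distance when the equilibria of both
runs lie in $[-M, M]$. We show that it is $\eta + (2M - \eta)\tanh(\rho/2)$, as a supremum.

Section~\ref{sec:setting} writes the states as averages, and Section~\ref{sec:overlap} completes
the proof. The rest of Section~\ref{sec:sensitivity} finds the best constant and compares our
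argument with the earlier ones. Appendix~\ref{app:lower} recalls the matching construction.

\section{Setting}
\label{sec:setting}

\subsection{Two runs of a cell}

We keep the notation of \citep{humphries2026log}. A cell has a decay rate $\lambda > 0$. Given an
initial state $h_{-1}$, timescales $\Delta_t > 0$ and real equilibria $c_t$, it computes
\begin{equation}
\label{eq:cell}
  h_t = \Abar_t\, h_{t-1} + (1 - \Abar_t)\, c_t,
  \qquad \Abar_t = e^{-\lambda\Delta_t},
  \qquad t \ge 0 .
\end{equation}
We call $\Abar_t$ the transition and put $P_t = \Abar_0 \Abar_1 \cdots \Abar_t$. These symbols
refer to the nominal run. The perturbed run obeys~\eqref{eq:cell} with the same $\lambda$, and its
quantities carry a tilde. The gap at step $t$ is $|h_t - \tilde h_t|$.

\subsection{The state as an average}

Fix $t \ge 0$. Starting at $0$, lay intervals $I_t, I_{t-1}, \dots, I_0$ end to end in this order,
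with $I_k$ of length $\lambda\Delta_k$. They fill $[0, T)$, where $e^{-T} = P_t$. Define three step
functions on $[0, \infty)$ by
\[
  (c,\ \tilde c,\ r) =
  \begin{cases}
    (c_k,\ \tilde c_k,\ \tilde\Delta_k/\Delta_k) & \text{on } I_k, \\
    (h_{-1},\ \tilde h_{-1},\ 1) & \text{on } [T, \infty).
  \end{cases}
\]
For a positive step function $m$ with finitely many pieces, put $S_m(s) = \exp(-\int_0^s m)$.
Integrals without limits run over $[0, \infty)$. Since $mS_m = -S_m'$ on each piece and $S_m$ falls
from $1$ to $0$,
\begin{equation}
\label{eq:mass}
  \int m S_m = 1 .
\end{equation}
Thus $f(s) = e^{-s}$ and $\tilde f = rS_r$ are probability densities, and the two states are
averages under them.

\begin{proposition}[Average form]
\label{prop:average}
We have $h_t = \int c f$ and $\tilde h_t = \int \tilde c \tilde f$.
\end{proposition}

\begin{proof}
We compare coefficients. Crossing $I_k$ multiplies $S_r$ by $\tilde{\Abar}_k$. Hence
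$\tilde f = -S_r'$ has mass $(1 - \tilde{\Abar}_k)\tilde{\Abar}_{k+1} \cdots \tilde{\Abar}_t$ on
$I_k$ and mass $\tilde P_t$ on $[T, \infty)$. By~\eqref{eq:cell}, these are the coefficients of
$\tilde c_k$ and $\tilde h_{-1}$ in $\tilde h_t$. The nominal run is the case $r = 1$.
\end{proof}

\section{The sensitivity bound from two densities}
\label{sec:sensitivity}

\subsection{The cell theorem}
\label{sec:overlap}

The next statement is Theorem~3 of \citep{humphries2026log}, with the same hypotheses and the same
conclusion.

\begin{theorem}[Cell bound of Humphries and Midgley]
\label{thm:cell}
Let $|\tilde h_{-1}| \le M$, and let $|\tilde c_k| \le M$ and
$|\log\Delta_k - \log\tilde\Delta_k| \le \rho$ for all $k \ge 0$. Put
$\eta = \sup_k |c_k - \tilde c_k|$ and $E = \eta + 2M(e^{\rho} - 1)$. Then, for all $t \ge 0$,
\[
  |h_t - \tilde h_t| \le P_t\, |h_{-1} - \tilde h_{-1}| + (1 - P_t)\, E
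    \le \max\bigl( |h_{-1} - \tilde h_{-1}|,\ E \bigr).
\]
\end{theorem}

\begin{proof}
We write $h_t - \tilde h_t = \int (c - \tilde c) f + \int \tilde c\, (f - \tilde f)$, which gives
\begin{equation}
\label{eq:split}
  |h_t - \tilde h_t| \le P_t\, |h_{-1} - \tilde h_{-1}| + (1 - P_t)\, \eta + M \int |f - \tilde f| .
\end{equation}
Let $m = \max(1, r)$. Both $f$ and $\tilde f$ lie above $g = \min(1, r)\, S_m$, so
$|f - \tilde f| \le f + \tilde f - 2g$. By~\eqref{eq:mass},
\begin{equation}
\label{eq:overlap}
  \tfrac12 \int |f - \tilde f| \;\le\; 1 - \int g \;=\; \int (mS_m - g) \;=\; \int |r - 1|\, S_m
    \;\le\; (e^{\rho} - 1)(1 - P_t),
\end{equation}
because $S_m(s) \le e^{-s}$, and $|r - 1|$ is at most $e^{\rho} - 1$ and vanishes beyond $T$.
Inserting~\eqref{eq:overlap} in~\eqref{eq:split} gives the first inequality, and the second holds
since $0 < P_t < 1$.
\end{proof}

The choice of $g$ has a probabilistic reading, which the proof does not need. Take two random
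clocks that ring at rates $1$ and $r$, so that their first rings have densities $f$ and $\tilde f$.
Let them ring together at rate $\min(1, r)$. At least one of them then rings at rate $\max(1, r)$,
and $\int g$ is the probability that the earliest ring is shared.

\subsection{The best constant}
\label{sec:sharp}

The same two densities give a bound that is optimal over long horizons.

\begin{theorem}[Sharp bound]
\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:cell}, the following hold for all $t \ge 0$.
\begin{enumerate}
\item[(i)] $|h_t - \tilde h_t| \le P_t\, |h_{-1} - \tilde h_{-1}| + (1 - P_t)\, \eta
  + 2M\tanh(\rho/2)$. In particular, the gap from a common start is at most
  $\eta + 2M\tanh(\rho/2)$.
\item[(ii)] If also $h_{-1} = \tilde h_{-1}$ and $|c_k| \le M$ for all $k$, then
  $|h_t - \tilde h_t| \le \eta + (2M - \eta)\tanh(\rho/2)$.
\end{enumerate}
\end{theorem}

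\begin{proof}
We now apply~\eqref{eq:mass} with $m = (1 + r)/2$. We have $\sqrt{f\tilde f} = \sqrt{r}\, S_m$ and
$m/\sqrt{r} = \cosh(\tfrac12\log r) \le \cosh(\rho/2)$, so $\beta = \int \sqrt{f\tilde f}$ is at
least $1/\cosh(\rho/2)$. Put $d = \tfrac12\int |f - \tilde f|$. By Cauchy--Schwarz,
\[
  d^2 \le \tfrac14 \int \Bigl(\sqrt{f} - \sqrt{\tilde f}\Bigr)^2
                   \int \Bigl(\sqrt{f} + \sqrt{\tilde f}\Bigr)^2
      = 1 - \beta^2 \le \tanh^2(\rho/2),
\]
and (i) follows from~\eqref{eq:split}.

For (ii), the function $w = \min(f, \tilde f)$ has mass $1 - d$, and $f - w$ and $\tilde f - w$ are
nonnegative with mass $d$. Since $|c - \tilde c| \le \eta$ and $|c|, |\tilde c| \le M$ on all of
$[0, \infty)$,
\[
  |h_t - \tilde h_t|
    = \Bigl| \int (c - \tilde c)\, w + \int c\, (f - w) - \int \tilde c\, (\tilde f - w) \Bigr|
    \le \eta(1 - d) + 2Md = \eta + (2M - \eta)\, d .
\]
As $\eta \le 2M$ here, we may replace $d$ by $\tanh(\rho/2)$.
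\end{proof}

The runs constructed by Humphries and Midgley \citep[Proposition~4 and Section~7]{humphries2026log}
approach $\eta + 2M\tanh(\rho/2)$ and, under the restriction in (ii),
$\eta + (2M - \eta)\tanh(\rho/2)$ (Appendix~\ref{app:lower}). Each value is therefore the supremum
of the gap from a common start in its class.

\begin{remark}[Short horizons]
\label{rem:short}
The constant of Theorem~\ref{thm:cell} cannot be lowered while the factor $1 - P_t$ is kept. Take
$h_{-1} = \tilde h_{-1} = -M$, $c_0 = \tilde c_0 = M$, $\lambda\Delta_0 = x$ and
$\tilde\Delta_0 = e^{\rho}\Delta_0$. Then $|h_0 - \tilde h_0|/(1 - P_0)$ equals
$2M(e^{-x} - e^{-e^{\rho}x})/(1 - e^{-x})$, which tends to $2M(e^{\rho} - 1)$ as $x \to 0$. Thus
neither of the two theorems is always the stronger.
\end{remark}

\subsection{Comparison with Humphries and Midgley}
\label{sec:compare}

We know of two earlier proofs, both in \citep{humphries2026log}. The main one has four parts. An
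induction keeps the perturbed state in $[-M, M]$ (their Proposition~1). A comparison of chord slopes
of a concave function, in two cases, gives
$|\Abar_t - \tilde{\Abar}_t| \le (e^{\rho} - 1)(1 - \Abar_t)$ (their Lemma~2). A three-term
identity for the error turns these facts into a recursive inequality. That inequality is then
unrolled and summed.

Of these four parts we retain only the unrolling, which Proposition~\ref{prop:average} applies to
the update itself. The other three give way to the triangle inequality~\eqref{eq:split} and the
line~\eqref{eq:overlap}. No intermediate state is bounded, and no two transitions are subtracted.
There is no concavity argument and no case distinction, since the pointwise comparisons
in~\eqref{eq:overlap} use only that the exponential is increasing. Their inequality for the
transitions becomes a consequence: it is Theorem~\ref{thm:cell} for one step from the common state
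$-1$ towards the common equilibrium $1$.

Their second proof \citep[Appendix~B]{humphries2026log} is given for a common start. It extends both
runs to solutions of differential equations, moves the perturbed one to the nominal clock and
applies variation of constants. Its forcing term contains the perturbed state, so it too needs the
bound on that state. We owe to this proof the idea of placing both runs on the nominal clock with
the ratio $r = \tilde\Delta/\Delta$. We apply it to the weights, which do not involve the states or
the equilibria.

\section{Related work}
\label{sec:related}

\paragraph{Sensitivity of selective scans.}
Cao et al.~\citep{cao2026control} bound the gap through the additive change of the timescale. As
Humphries and Midgley explain, that bound is uniform in the length only if the timescale stays away
from zero. The state bound used in both earlier proofs appears in Horbatko
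\citep[Lemma~4.4]{horbatko2026sessa}. Xie and Alanwar \citep[Proposition~3.4]{xie2026interval} show
that, for small input perturbations, interval bounds through a stack of Mamba layers are at most
proportional to the perturbation at every length, with a constant that depends on the model.

\paragraph{Recurrences as weighted sums.}
Proposition~\ref{prop:average} is a form of a familiar identity. Ali et
al.~\citep{ali2024hidden} unroll the selective scan and read its coefficients as attention weights.
Eckner \citep{eckner2019algorithms} treats the exponential moving average of an unevenly spaced
series as an integral against an exponential kernel.

\paragraph{Distances between laws with given rates.}
Our tools are classical in probability. Letting two processes jump together at the smaller of their
rates is a standard coupling (see, for example, \citep[Lemma~A.1]{dort2023local}), and
\eqref{eq:overlap} is its analytic form for the first jump. Brown \citep{brown1983poisson} bounds
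the total variation distance between a point process and a Poisson process through compensators.
Kabanov, Liptser and Shiryaev \citep{kabanov1986variation} bound such distances through Hellinger
processes. The step $d^2 \le 1 - \beta^2$ is an inequality of Le Cam
\citep[Lemma~2.3]{tsybakov2009introduction}. Our contribution is the observation that these tools
give the cell theorem directly, together with its best constant.

\section{Limitations}
\label{sec:limitations}

The original proof is already short and elementary, and we save ingredients more than lines. We pay
for this with integrals of piecewise exponential functions where their main proof has finite sums.
Like theirs, our argument needs real transitions in $(0, 1)$, since otherwise the weights do not
form a density. Theorem~\ref{thm:sharp} determines the supremum of the gap over all lengths, but
not the largest gap for a given $t$ or a given $P_t$. Our proofs have not been machine-checked.

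\section{Conclusion}
\label{sec:conclusion}

The effect of a change of timescale on a cell is controlled by the distance between two explicit
densities. Taking the minimum and the maximum of their rates proves the theorem of Humphries and
Midgley in full (Theorem~\ref{thm:cell}). Taking the geometric and the arithmetic mean shows that
their constructions are optimal (Theorem~\ref{thm:sharp}). The exact worst case between the short
horizons of Remark~\ref{rem:short} and the long ones of Theorem~\ref{thm:sharp} remains to be
found.

\section*{Use of generative AI}

The proofs and the text of this paper were produced by Claude, a language model made by Anthropic.

\appendix

\section{The matching lower bounds}
\label{app:lower}

The construction below is due to Humphries and Midgley. We check it here so that the optimality of
Theorem~\ref{thm:sharp} can be verified without their paper.

Fix $N \in [-M, M]$, $\tau > 0$ and a common start in $[-M, M]$. On even steps let
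$(\lambda\Delta_t, \lambda\tilde\Delta_t, \tilde c_t) = (e^{\rho}\tau, \tau, N)$, and on odd steps
let this triple be $(\tau, e^{\rho}\tau, -M)$. Let $c_t = \tilde c_t + \eta$ throughout. With
$a = \exp(-e^{\rho}\tau)$ and $b = \exp(-\tau)$, two steps of~\eqref{eq:cell} give, for $k \ge 1$,
\begin{align*}
  h_{2k} &= ab\, h_{2k-2} + (1 - ab)(\eta - M) + (1 - a)(N + M), \\
  \tilde h_{2k} &= ab\, \tilde h_{2k-2} - (1 - ab)M + (1 - b)(N + M).
\end{align*}
Since $0 < ab < 1$, the difference $h_{2k} - \tilde h_{2k}$ converges to
$\eta + (N + M)(b - a)/(1 - ab)$. As $\tau \to 0$, the quotient $(b - a)/(1 - ab)$ tends to
$(e^{\rho} - 1)/(e^{\rho} + 1) = \tanh(\rho/2)$.

The choice $N = M$ gives gaps that approach $\eta + 2M\tanh(\rho/2)$. For $\eta \le 2M$, the choice
$N = M - \eta$ keeps the equilibria of both runs in $[-M, M]$ and gives gaps that approach
$\eta + (2M - \eta)\tanh(\rho/2)$.

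\end{document}
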